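# Optimally Accelerated Algorithms for Optimization Problems with Arbitrary Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A high-order tuner was recently proposed for minimizing a smooth convex loss over a box with feasible iterates, with a convergence statement but no rate. Accelerated methods give the rate $k^{-2}$, and faster rates are known for particular sets. This paper determines which polynomial rates are attainable on an arbitrary compact convex set. A single tuner with anytime feasibility has error $O(LA_p^2k^{-1-2/p})$, where $A_p$ measures the sequential fat-shattering dimension of the set. No deterministic method attains this exponent with a constant of smaller order. Both bounds are independent of the dimension and free of logarithms, except for the upper bound at the exponent three. Two examples illustrate the result.

## I. Introduction

High-order tuners (HT) are momentum algorithms that originate in adaptive control [2], [3]. Parashar, Srivastava and Annaswamy [1] applied them to problems with equality and box constraints. Eliminating the equalities leaves a loss that is convex only on a known set, so the iterates must remain in that set. Their main result [1, Theorem III.3] states that an HT with time-varying gains stays in a box and that the loss converges to its minimum. It gives no rate.

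Feasible methods with error $O(LR^2/k^2)$ on a set of radius $R$ are classical [4], [5], and the constant was optimized in [6] when infeasible queries are allowed. The joint dependence on dimension and accuracy under a radius bound is treated in [7]. The shape of the set can improve the exponent. On $\ell_p$ balls with $1\le p<2$, the rate is $k^{-1-2/p}$ up to logarithms [8]; see also [9], [10].

The closest work on general sets is that of Bullins, Guzmán, Martínez-Rubio and Molina [11], which concerns Lipschitz losses. They bound the error from above, for rates no faster than $1/k$, through the *sequential* fat-shattering dimension. Their lower bound for optimization uses the *ordinary* fat-shattering dimension, so the bounds meet only when these dimensions are comparable.

We show that the sequential dimension determines the polynomial rates of smooth minimization on every compact convex set. This requires a lower bound in terms of the sequential dimension and an upper bound that continues beyond $k^{-3}$. We also show that the ordinary dimension gives the wrong answer on some polytopes. The results concern the number of oracle calls. Unlike the HT of [1], our tuner uses loss values, and its computation between calls can be expensive.

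Section II states the problem and bounds the number of cuts needed to localize a feasible point. Section III presents the tuner, the lower bound and the main theorem. Section IV gives two examples, and Section V concludes.

### Notation

The norm $\|\cdot\|$ is Euclidean, $\Pi_S$ is the projection onto a closed convex set $S$, and $x_+=\max\{x,0\}$. The distance to the empty set is infinite. The letters $c,C$ denote positive universal constants, and $c_p,C_p$ depend only on $p$. Their values may change between occurrences.

## II. Localization within a Convex Feasible Set

Consider the problem
$$\min\ l(\theta)\quad\text{s.t.}\quad\theta\in\Omega,\tag{1}$$
where $\Omega\subset\mathbb R^m$ is a known compact convex set of diameter $D>0$. The optimal value is $l^*$, and an oracle call at $\theta$ returns $l(\theta)$ and $\nabla l(\theta)$. We assume convexity and smoothness on $\Omega$ only:
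$$0\le l(u)-l(\theta)-\nabla l(\theta)^T(u-\theta)\le\tfrac L2\|u-\theta\|^2,\qquad u,\theta\in\Omega.\tag{2}$$
This covers the setting of [1, Theorem III.3], as well as any combination of linear equality and box constraints.

### A. The sequential dimension

Following [12], a set $U$ is *$\sigma$-shattered to depth $T$* if there are vectors $g(\epsilon_{1:t-1})$ of norm at most one, numbers $b(\epsilon_{1:t-1})$ and points $\theta_\epsilon\in U$ such that
$$\epsilon_t\big(g(\epsilon_{1:t-1})^T\theta_\epsilon-b(\epsilon_{1:t-1})\big)\ge\sigma\quad\text{for all }\epsilon\in\{\pm1\}^T,\ t\le T.\tag{3}$$
Let $d_U(\sigma)$ be the largest such $T$, with $d_\emptyset=-1$, and write $d=d_\Omega$. For $0<p\le2$, define
$$A_p=\sup_{\sigma>0}\ \sigma\,d(\sigma)^{1/p}.\tag{4}$$
Thus $d(\sigma)\le(A_p/\sigma)^p$.

The points $\theta_\epsilon$ are $2\sigma$-separated. Hence $d(\sigma)\le m\log_2(1+D/\sigma)$, and $d(\sigma)=0$ for $\sigma>D/2$, so $A_p$ is finite. Since $d(D/2)\ge1$, we have $D\le2A_p$. If $\Omega$ lies in a ball of radius $R$, summing (3) over $t$ and averaging over $\epsilon$ gives $T\sigma\le R\sqrt T$, so $A_2\le R$.

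The next proposition adapts the expert construction of [13], [12].

**Proposition II.1** *(Prediction with few corrections).* Fix $\sigma>0$ and $T$, and put $d=d(\sigma)$. There is a family of predictors, each of which reads vectors $g_1,\dots,g_T$ of norm at most one and outputs a number $v_t$ after reading $g_t$, with the following property. For every such sequence and every $\theta\in\Omega$, some predictor satisfies $|v_t-g_t^T\theta|\le2\sigma$ for all $t$. The size of the family is at most
$$\mathcal W(T,d)=\min\big\{3^{T+d},\ (2e(T+d)/d)^d\big\},\qquad \mathcal W(T,0)=1.$$

*Proof.* For a nonempty $U\subseteq\Omega$ and a vector $g$, let
$$v=\inf\{b:\ d_{U\cap\{g^T\theta\le b\}}(\sigma)=d_U(\sigma)\},\qquad U_\pm=\{\theta\in U:\ \pm(g^T\theta-v)>2\sigma\}.$$
By the definition of $v$, $d_{U_-}<d_U$. Suppose that $d_{U_+}=d_U$. The finitely many points witnessing this satisfy $g^T\theta\ge v+2\sigma+\delta$ for some $\delta>0$. The set $U\cap\{g^T\theta\le v+\delta\}$ also has dimension $d_U$. Joining the two trees under the root $(g,v+\sigma+\delta)$ gives depth $d_U+1$, a contradiction. Hence $d_{U_+}<d_U$.

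A predictor is indexed by a word in $\{0,+,-\}^{T+d}$ with at most $d$ nonzero letters, and starts with $U=\Omega$. On receiving $g_t$, it computes $v$ and reads letters. A letter $\pm$ replaces $U$ by $U_\pm$ and recomputes $v$. A letter $0$ outputs $v$ and ends the round. If $U$ becomes empty, the remaining outputs are zero.

Given $\theta$, choose the letter $\pm$ when $\theta\in U_\pm$, and $0$ otherwise. Then $\theta$ stays in $U$, at most $d$ nonzero letters occur, and every output is accurate. Padding with zeros and counting the words completes the proof. ∎

### B. A separation game

Fix a margin $\rho>0$. In round $t$, a learner chooses $\nu_t\in\Omega$. An adversary replies with a compact convex set $S_t\subseteq\Omega$ at distance at least $\rho$ from $\nu_t$. The learner wins once $S_1\cap\dots\cap S_t=\emptyset$. Let $M(\rho)$ be the least number of rounds in which some strategy always wins. For $\rho>D$ we have $M(\rho)=1$.

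We bound $M$ by two different arguments. The first follows the minimax and chaining approach of [11]. Proposition II.1 lets us carry it out without a logarithmic loss when $p>1$.

**Proposition II.2** *(Localization for $p\ge1$).* Let $\rho\le D$ and $n=(A_p/\rho)^p$. If $1<p\le2$, then $M(\rho)\le C_pn$. If $p=1$, then $M(\rho)\le Cn\log^2(e+n)$.

*Proof.* Suppose that the learner cannot force a win in $T$ rounds. We first construct a random play.

Consider a position from which a win cannot be forced in the remaining rounds. Each $\nu\in\Omega$ has a reply $S$ that preserves this property. To that reply, attach the affine function
$$a(\theta)=\rho+g^T(\theta-\nu),\qquad g=\frac{\nu-\Pi_S\nu}{\|\nu-\Pi_S\nu\|}.$$
Then $a\le0$ on $S$, $a(\nu)=\rho$, and $a\le2D\le4A_p$ on $\Omega$. By compactness, finitely many of these functions have maximum greater than $\rho/2$ throughout $\Omega$. The minimax theorem gives a distribution on them with $\mathbb E\,a(\theta)\ge\rho/2$ for all $\theta\in\Omega$.

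In each round, draw two independent samples from this distribution. A fair coin selects one, $a_t$, whose reply is played. Call the other $a'_t$. After $T$ rounds, choose a point $\Theta$ common to the played sets, as a function of the played samples only. Given those samples, $a'_t$ still has the distribution of round $t$. Therefore
$$a_t(\Theta)\le0,\qquad \mathbb E\,a'_t(\Theta)\ge\rho/2.\tag{5}$$

Let $Y(s)$ be the number of rounds with $a'_t(\Theta)>4s$. Feed the $2T$ gradients, in the order drawn, to the predictors of Proposition II.1 at scale $s$. Adding the known intercepts, each predictor estimates both sampled functions before the coin is tossed. If exactly one estimate exceeds $2s$, it bets that this sample will not be played.

By (5), a predictor that is accurate for $\Theta$ bets at least $Y(s)$ times and never loses. A fixed predictor makes and wins its first $j$ bets with probability at most $2^{-j}$. Thus $\Pr\{Y(s)\ge j\}\le\mathcal W(2T,d(s))2^{-j}$. For $s\le A_p$ and $\bar d=(A_p/s)^p\ge1$, it follows that
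$$\mathbb E\,Y(s)\le2+\log_2\mathcal W(2T,d(s))\le C\bar d\log(e+T/\bar d).$$
Using (5) again,
$$\frac{T\rho}2\le\mathbb E\sum_ta'_t(\Theta)\le\frac{T\rho}4+4\int_{\rho/16}^{A_p}\mathbb E\,Y(s)\,ds.$$
With $\kappa=T/n$ and $s=\rho x$, this becomes
$$\kappa\le C\int_{1/16}^{A_p/\rho}x^{-p}\log(e+\kappa x^p)\,dx.$$
For $p>1$, the right side is at most $C_p\log(e+\kappa)$, so $\kappa\le C_p$. For $p=1$, it is at most $C\log(e+n)\log(e+\kappa n)$, so $\kappa\le C\log^2(e+n)$. Since $n\ge1/4$, the claims follow. ∎

For $p<1$ the integral is too large, and we use a center-of-gravity strategy with soft cuts. Besides the fact that linear images preserve log-concavity, we need two published results.

- **(F1)** A real random variable with a log-concave density is at least its mean with probability at least $1/e$. This is Grünbaum's inequality in the form of [14].
- **(F2)** An even log-concave probability density $f$ on $\mathbb R^j$ with covariance $\Sigma$ satisfies $(\sup f)^{1/j}(\det\Sigma)^{1/(2j)}\le C$. This is the slicing theorem of Klartag and Lehec [15], extended from bodies to densities by [16].

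The repeated halving of the dimension below is an idea of Milman and Pisier [17].

**Proposition II.3** *(Localization for $p<1$).* Let $0<p<1$, $\rho\le D$ and $n=(A_p/\rho)^p$. Then $M(\rho)\le C_pn$.

*Proof.* After translating and restricting to a subspace, assume that $\Omega$ contains $0$ and spans $\mathbb R^m$. Put $K=\Omega-\Omega\supseteq\Omega$.

*Step 1: Volumes.* Let $P$ be an orthogonal projection of rank $j$. Apply Proposition II.1 to an orthonormal basis of its range, with $\sigma=A_pj^{-1/p}$, so that $d(\sigma)\le j$. Then $P\Omega$ is covered by $9^j$ cubes of side $4\sigma$, and $PK$ by $81^j$ cubes of side $8\sigma$. Hence
$$\operatorname{vol}_j(PK)^{1/j}\le648A_pj^{-1/p}.\tag{6}$$

*Step 2: An orthogonal decomposition.* Set $E_0=\mathbb R^m$. Given $E_i$ of dimension $m_i\ge1$, let $\Sigma_i$ be the covariance of the uniform distribution on $K_i=\Pi_{E_i}K$. Let $E_{i+1}$ be spanned by its leading $\lfloor m_i/2\rfloor$ eigenvectors, and let $F_i$ be the orthogonal complement of $E_{i+1}$ in $E_i$. Then $\mathbb R^m$ is the orthogonal sum of the $F_i$.

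Apply (F2) to the marginal on the leading $j=\lfloor m_i/2\rfloor+1$ eigenvectors. The supremum of its density is at least the reciprocal of the volume of its support. By (6), the $j$th eigenvalue, and hence every eigenvalue of $\Sigma_i$ on $F_i$, is at most $C_pA_p^2m_i^{-2/p}$.

*Step 3: A prior.* Let $\|\cdot\|_i$ be the norm on $E_i$ with unit ball $K_i$. Take independent $\xi_i\in E_i$ with densities proportional to $e^{-\|u\|_i}$. Each is distributed as a uniform point of $K_i$ times an independent Gamma$(m_i+1)$ variable. Thus
$$\mathbb E\|\xi_i\|_i=m_i,\qquad \operatorname{Cov}\xi_i=(m_i+1)(m_i+2)\Sigma_i.$$
On the product of the spaces $E_i$, define $\Lambda u=\sum_i\Pi_{F_i}u_i$. Choose $\lambda_i$ by $m_i\lambda_i=c_p(m_i/n)^{1/p}$. By Step 2, for sufficiently small $c_p$, the centered vector $\zeta=\sum_i\lambda_i\Pi_{F_i}\xi_i$ has covariance at most $(\rho/8)^2I$.

Let $\pi$ be the density of $(s_i\xi_i)_i$, where $s_i=\lambda_i+1/m_i$. For $\theta\in\Omega$, let $Q_\theta$ be the law of $(\Pi_{E_i}\theta+\lambda_i\xi_i)_i$. Under $Q_\theta$ we have $\Lambda u=\theta+\zeta$. Since $\|\Pi_{E_i}\theta\|_i\le1$, the relative entropy satisfies
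$$
\begin{aligned}
\mathrm{KL}(Q_\theta\|\pi)&\le\sum_i\Big[m_i\log\frac{s_i}{\lambda_i}-m_i+\frac{1+\lambda_im_i}{s_i}\Big]\\
&=\sum_im_i\log\Big(1+\frac1{m_i\lambda_i}\Big)\\
&\le n\sum_{j\in\mathbb Z}2^{j+1}\log(1+C_p2^{-j/p})\le C_pn.
\end{aligned}\tag{7}
$$
Here each interval $[2^jn,2^{j+1}n)$ contains at most one $m_i$, and the series converges because $p<1$.

*Step 4: The strategy.* In round $t$, use the weight $\pi(u)\exp(-\sum_{s<t}\phi_s(\Lambda u))$, with the convex functions $\phi_s$ defined below. This weight is log-concave. Let $Z_t$ be its integral and $z_t$ the mean of $\Lambda u$ after normalization. Play $\nu_t=\Pi_\Omega z_t$.

Projection is nonexpansive, so the reply $S_t$ is at distance at least $\rho$ from $z_t$. If $S_t$ is nonempty, choose a unit vector $g_t$ with $g_t^T(\theta-z_t)\le-\rho$ on $S_t$, and set
$$\phi_t(x)=\big(1+g_t^T(x-z_t)/\rho\big)_+.$$
By (F1), $\phi_t(\Lambda u)\ge1$ on a fraction at least $1/e$ of the weight. Therefore
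$$Z_{t+1}/Z_t\le1-e^{-1}(1-e^{-1})\le e^{-1/4}.$$
If some $\theta$ lies in $S_1\cap\dots\cap S_T$, then $\mathbb E\,\phi_t(\theta+\zeta)\le\mathbb E|g_t^T\zeta|/\rho\le1/8$ for each $t$. Jensen's inequality under $Q_\theta$ gives
$$-T/4\ge\log Z_{T+1}\ge-\mathrm{KL}(Q_\theta\|\pi)-T/8.$$
By (7), $T\le C_pn$. Since $n\ge1/2$, the claim follows. ∎

## III. Constrained Convex Optimization at the Optimal Rate

### A. The tuner

Algorithm 1 keeps the three variables $\theta,\bar\theta,\nu$ of the HT and its averaging step. The variable $\nu$ is now supplied by the separation game. The phase structure is that of accelerated level methods [5], and the balance between descent and deep cuts also underlies [8].

**Algorithm 1: Tuner with localization**

1. Query any $\theta_0\in\Omega$. Choose $\bar\theta\in\arg\min_{u\in\Omega}\nabla l(\theta_0)^Tu$ and query it. Set $\Delta=LD^2/2$.
2. Let $n$ be the least positive integer with $M(\rho)\le n$, where $\rho=\sqrt{n\Delta/(4L)}$. Set $\beta=1/n$ and $\tau=l(\bar\theta)-\Delta/2$. Start a separation game with margin $\rho$, using an optimal strategy.
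3. While the game is not won and $l(\bar\theta)>\tau+\Delta/4$:
   - Let $\nu$ be the current move, and query $\theta=\bar\theta-\beta(\bar\theta-\nu)$.
   - Set $S=\{u\in\Omega:\ l(\theta)+\nabla l(\theta)^T(u-\theta)\le\tau\}$.
   - If $\operatorname{dist}(\nu,S)\ge\rho$, give $S$ to the strategy as the reply.
   - Otherwise, set $\bar\theta\leftarrow(1-\beta)\bar\theta+\beta\,\Pi_S\nu$ and query it.
4. Set $\Delta\leftarrow3\Delta/4$ and return to Step 2.

**Proposition III.1** *(Feasibility and progress).* Under (2), all points $\theta,\bar\theta,\nu$ lie in $\Omega$, the value $l(\bar\theta)$ never increases, and $l(\bar\theta)-l^*\le\Delta$ throughout. Each phase uses at most $5n$ oracle calls.

*Proof.* Feasibility follows from the convexity of $\Omega$. The two inequalities in (2) give $l(\bar\theta)-l^*\le LD^2/2$ in Step 1.

An updated point $\bar\theta^+$ satisfies $\|\bar\theta^+-\theta\|\le\beta\rho$. The linearization at $\theta$ is at most $l(\bar\theta)$ at $\bar\theta$, and at most $\tau$ at $\Pi_S\nu$. Hence
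$$l(\bar\theta^+)\le(1-\beta)l(\bar\theta)+\beta\tau+\tfrac L2\beta^2\rho^2\le l(\bar\theta)-\frac{\Delta}{8n}.$$
A phase therefore has at most $2n$ updates, costing two calls each, and at most $n$ replies, costing one call each.

If the game is won, then $l^*>\tau$, since otherwise a minimizer would lie in every $S$. The error is then at most $\Delta/2$. If the phase ends without a win, the loss has fallen by at least $\Delta/4$. In both cases the error is at most $3\Delta/4$. ∎

### B. Limits of deterministic methods

Let $\mathcal E_k$ be the minimax error for (1) over deterministic methods with $k$ oracle calls. In this definition the losses are convex and $L$-smooth on all of $\mathbb R^m$, and the queries are unrestricted. Both conventions strengthen a lower bound.

Translate so that $0\in\Omega$. A *rule* proposes vectors $x_1,x_2,\dots$, where $x_t$ depends on the responses $g_1,\dots,g_{t-1}$. A sequence of responses is *$\sigma$-admissible* if, for a single $\theta\in\Omega$ and every $t$,
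$$\|g_t\|\le1,\qquad g_t\perp x_1,\dots,x_t,\qquad g_t^T\theta\le-\sigma.\tag{8}$$
Let $N(\sigma)$ be the minimum, over rules, of the greatest length of an admissible sequence. It is nonincreasing in $\sigma$. The rule $x_t=\sum_{s<t}g_s$ gives $\|\sum_{t\le T}g_t\|\le\sqrt T$, so $N(\sigma)\le D^2/\sigma^2$.

The next proposition uses the smoothing construction of Guzmán and Nemirovski [18].

**Proposition III.2** *(Hard losses).* If $N(\sigma)>k$, then $\mathcal E_k\ge L\sigma^2/(8(k+1))$. Moreover, $\mathcal E_1\ge LD^2/128$.

*Proof.* By scaling, take $L=1$. Put $a=\sigma/(4(k+1))$ and
$$f_t(u)=\max_{s\le t}\{a\,g_s^Tu-2a^2(s-1)\},\qquad l_t(x)=\min_{u\in\mathbb R^m}\{f_t(u)+\tfrac12\|u-x\|^2\}.$$
The envelope $l_t$ is convex and $1$-smooth. Its gradient at $x$ is $x-u$, where the minimizer $u$ satisfies $\|u-x\|\le a$.

A method defines a rule: answer its query $x_t$ using $l_t$, and treat its output as $x_{k+1}$. Since $N(\sigma)>k$, this rule has an admissible sequence $g_1,\dots,g_{k+1}$.

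Let $u$ be the minimizer defining $l_t(x_t)$. By (8), piece $t$ is at least $a^2-2a^2t$ at $u$, and every later piece is at most this number. Thus $f_{k+1}(u)=f_t(u)$. Since $f_{k+1}\ge f_t$, the losses $l_{k+1}$ and $l_t$ have the same value and gradient at $x_t$. All answers are therefore those of $l_{k+1}$. Finally,
$$l_{k+1}(x_{k+1})\ge-2a^2(k+1),\qquad l_{k+1}(\theta)\le-a\sigma,$$
which proves the first claim.

For the second claim, translate so that $w^T\Omega=[0,D]$ for some unit vector $w$. By symmetry, assume that the query $x$ has $w^Tx\le D/2$. Let $h(t)=t^2/2$ on $[-D/4,D/4]$, continued along its tangents. For $b\in\{3D/4,D\}$, the two losses $h(w^T\theta-b)-h(w^Tx-b)$ give the same answer at $x$. The $w$-coordinate of the output is at distance at least $D/8$ from one of these values of $b$, so the error for that loss is at least $D^2/128$. ∎

A shattered tree does not directly supply admissible responses, because its vectors need not be orthogonal to earlier queries. The following encoding argument removes this difficulty.

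**Proposition III.3** *(From orthogonality to sequential dimension).* Let $\sigma\le D$ and $J=\lfloor\log_2(D/\sigma)\rfloor$. Then
$$d(2\sigma)\le21\,\Gamma,\qquad \Gamma=\sum_{j=0}^J(j+1)\big(N(2^j\sigma)+1\big).\tag{9}$$

*Proof.* Fix a tree of depth $T=d(2\sigma)$ as in (3), and optimal rules $\mathcal R_j$ for the margins $2^j\sigma$, $0\le j\le J$. We encode a leaf $\epsilon$ using its point $\theta=\theta_\epsilon$.

Maintain a subspace $W$ and an estimate $\hat\theta\in W$, both initially zero. Each new proposal of a rule is *pending* until processed. Initially, the first proposal of every rule is pending.

*Processing proposals.* While some proposal is pending, process the one whose rule has the largest index $i$. If it lies in $W$, do nothing further. Otherwise, let $w$ be its normalized component orthogonal to $W$. Record the integer $q$ obtained by rounding $w^T\theta/\sigma$ toward zero, and set
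$$W\leftarrow W+\mathbb Rw,\qquad\hat\theta\leftarrow\hat\theta+q\sigma w.$$
This increases $V=\|\Pi_W\theta-\hat\theta\|^2$ by at most $\sigma^2$.

If $|q|\ge2^{i+1}$, put $j=\lfloor\log_2|q|\rfloor$, so that $i<j\le J$, and give the response $-\operatorname{sign}(q)w$ to $\mathcal R_j$. That rule had no pending proposal, so all its proposals lay in the old $W$. The response therefore satisfies (8) with margin $2^j\sigma$.

*Descending the tree.* At the node $(g,b)$ of step $t$, first process all pending proposals. Then guess $\epsilon_t$ to be the sign of $g^T\hat\theta-b$, with a fixed convention for ties. A wrong guess implies $\epsilon_tg^T(\theta-\hat\theta)\ge2\sigma$. Write $g=g_W+g_\perp$, with $g_W=\Pi_Wg$, and distinguish two types of mistake.

1. If $\epsilon_tg_\perp^T\theta\ge\sigma$, give the admissible response $-\epsilon_tg_\perp$ to $\mathcal R_0$.
2. Otherwise, $\epsilon_tg_W^T(\Pi_W\theta-\hat\theta)\ge\sigma$. Make the perceptron update $\hat\theta\leftarrow\hat\theta+\sigma\epsilon_tg_W$, which decreases $V$ by at least $\sigma^2$.

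*Counting.* All responses are admissible for the same $\theta$. Hence $\mathcal R_j$ receives at most $N(2^j\sigma)$ responses and makes at most $N(2^j\sigma)+1$ proposals. Since $V$ starts at zero and remains nonnegative, there are at most $\Gamma$ mistakes of each type.

Encode an integer by its binary length in unary, followed by its digits and its sign. This prefix code uses at most $4(j+1)$ bits when $|q|<2^{j+1}$. Charge a recorded integer to the proposal of $\mathcal R_i$ if $|q|<2^{i+1}$, and to the response given to $\mathcal R_j$ otherwise. In total, the integers need at most $8\Gamma$ bits.

The positions and types of the mistakes form a word in $\{0,1,2\}^T$ with at most $2\Gamma$ nonzero letters. Weighting each nonzero letter by $1/8$ shows that there are at most $8^{2\Gamma}(5/4)^T$ such words.

From this word and the bits, padded to length $8\Gamma$, one can replay the procedure without knowing $\theta$ and recover $\epsilon$. Thus $2^T\le2^{14\Gamma}(5/4)^T$, which gives $T\le21\Gamma$. ∎

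### C. The main theorem

**Theorem III.4** *(Optimal polynomial rates on every convex set).* Let $\Omega\subset\mathbb R^m$ be compact and convex with $D>0$, and let $0<p\le2$.

(i) For every loss satisfying (2), Algorithm 1 queries only points of $\Omega$. If $p\ne1$, then after any $k\ge1$ calls,
$$l(\bar\theta)-l^*\le C_p\,\frac{LA_p^2}{k^{1+2/p}}.\tag{10}$$
For $p=1$, the bound holds with an additional factor $\log^4(e+k)$.

(ii) For every $p$,
$$\sup_{k\ge1}\ k^{1+2/p}\,\mathcal E_k\ \ge\ c_p\,LA_p^2.\tag{11}$$
For $p\ne1$, this supremum is therefore equal to $LA_p^2$ up to factors depending only on $p$.

(iii) For $p\ne1$ and $\eta>0$, there is a constant $C_{p,\eta}$ with the following property. If $d(\sigma)\ge\eta(A_p/\sigma)^p$ and $(A_p/\sigma)^p\ge C_{p,\eta}k$ for some $k\ge1$, then $\mathcal E_k\ge L\sigma^2/(64k)$.

*Proof.* (i) Consider a phase with bound $\Delta$, and put $X=LA_p^2/\Delta\ge1/2$. In Step 2, $A_p/\rho=2\sqrt{X/n}$. For $p\ne1$, Propositions II.2 and II.3 give
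$$M(\rho)\le\max\{1,\ C_p(X/n)^{p/2}\}.$$
The selected integer therefore satisfies $n\le C_pX^{p/(p+2)}$. Since $X$ grows by the factor $4/3$ in each phase, Proposition III.1 bounds the total number of calls through this phase by $C_pX^{p/(p+2)}$. The error is at most $\Delta=LA_p^2/X$, and (10) follows. Step 1 covers the first two calls.

For $p=1$, the same argument gives $k\le CX^{1/3}\log^{4/3}(e+X)$, and hence $X\ge ck^3/\log^4(e+k)$.

(ii) Write the supremum in (11) as $LB^2$, which we may assume finite. The second claim of Proposition III.2 gives $D\le12B$. If $N(s)\ge2$, its first claim with $k=N(s)-1$ gives $s^2/(16k)\le B^2k^{-1-2/p}$, that is, $k\le(4B/s)^p$. Consequently,
$$N(s)+1\le3(12B/s)^p\qquad\text{for }s\le D.\tag{12}$$
Substituting into (9), we obtain for $\sigma\le D$
$$d(2\sigma)\le63\,(12B/\sigma)^p\sum_{j\ge0}(j+1)2^{-jp}.$$
Hence $A_p\le C_pB$.

(iii) By (i), $B\le C_pA_p$. Apply (9) at $\sigma/2$. By (12), there is $j_0=j_0(p,\eta)$ such that the terms with $j>j_0$ contribute at most $\frac\eta2(A_p/\sigma)^p$ to $21\Gamma$. Since $N$ is nonincreasing,
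$$21(j_0+1)^2\big(N(\sigma/2)+1\big)\ge\tfrac\eta2(A_p/\sigma)^p.$$
For sufficiently large $C_{p,\eta}$, this forces $N(\sigma/2)>k$. Proposition III.2 completes the proof. ∎

*Remark 1.* Algorithm 1 does not depend on $p$, so it satisfies all the bounds in (i) at once. Since $A_2\le R$, it recovers the classical order $LR^2/k^2$. For $p\neq1$, part (ii) shows that infeasible queries and global smoothness can improve the constant in (10) by at most a factor depending on $p$.

*Remark 2.* The comparison of weighted suprema in (ii) is modeled on Carl's inequality for entropy numbers [19]. Part (iii) shows that (10) is also sharp at each individual $k$ whenever $d(\sigma)$ has order $(A_p/\sigma)^p$ at the corresponding scale.

## IV. Examples

### A. Box constraints

Let $\Omega=\prod_{i=1}^m[-r_i,r_i]$ with $r_1\ge\dots\ge r_m>0$. For $p<2$, put $r_*=\max_jj^{1/p}r_j$. We claim that
$$r_*\le A_p\le C_pr_*.$$
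Coordinate vectors show that $d(r_j)\ge j$, which is the first inequality.

For the second, use the rule that proposes the first $j$ coordinate vectors and then the running sum of the subsequent responses. It gives
$$N(\sigma)\le j+\sigma^{-2}\sum_{i>j}r_i^2.$$
Take $j=\min\{m,\lceil(r_*/\sigma)^p\rceil\}$. Since $r_i\le r_*i^{-1/p}$ and $D\le C_pr_*$, we get $N(\sigma)+1\le C_p(r_*/\sigma)^p$ for $\sigma\le D$. Now (9) proves the claim.

In particular, let $r_i=i^{-\alpha}$ with $\alpha>1/2$ and $\alpha\ne1$. Algorithm 1 has error at most $C_\alpha Lk^{-1-2\alpha}$ in every dimension. By part (iii), this order is optimal for each $k\le c_\alpha m$. For $\alpha=2$ the rate is $k^{-5}$, whereas an enclosing Euclidean ball gives $k^{-2}$, and an enclosing $\ell_1$ ball gives $k^{-3}$ up to logarithms [8].

### B. A provably hard polytope

The ordinary fat-shattering dimension $d^\circ(\sigma)$ is defined by (3) with $g$ and $b$ depending only on $t$. We show that it cannot replace $d$ in Theorem III.4. The example is related to the summation operators on trees studied in [20].

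Assign an orthonormal vector $e_v$ to each sign sequence $v$ of length less than $T$, and let
$$\Omega=\operatorname{conv}\{\pm\theta_\epsilon\},\qquad\theta_\epsilon=\sum_{t=1}^T\epsilon_te_{\epsilon_{1:t-1}}.$$
Then $d(1)\ge T$, so $A_p\ge T^{1/p}$. In contrast, we claim that
$$d^\circ(\sigma)\le\frac{14}{\sigma}\sqrt{T\log H},\qquad H=1+64T^2/\sigma^2.\tag{13}$$

To prove this, let the rows of a matrix $G$ be $n\ge1$ shattered vectors, with threshold vector $b$. Call $v$ *heavy* if $\|Ge_v\|^2\ge\sigma^2n/(16T^2)$. Since $\operatorname{tr}GG^T\le n$, there are at most $16T^2/\sigma^2$ heavy nodes. Deleting the other coordinates changes $G\theta$ by at most $\sigma\sqrt n/4$, because $\|\theta\|_1\le T$ on $\Omega$. The remaining part of $\theta_\epsilon$ is determined by the last heavy node on its path and the sign there. The vertices therefore have at most $H$ distinct remaining parts, each of norm at most $\sqrt T$.

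Let $P$ project onto the eigenvectors of $GG^T$ with eigenvalue at most $2$. Its rank is at least $n/2$, and $\|PG\|\le\sqrt2$. Put $y=P\xi$, with $\xi$ standard Gaussian. Shattering gives $\max_{\theta\in\Omega}y^TG\theta\ge y^Tb+\sigma\|y\|_1$. Taking expectations and bounding the maximum of $H$ Gaussian variables yields
$$\sigma\sqrt{2/\pi}\,\frac n2\le2\sqrt{T\log H}+\frac{\sigma n}4,$$
which proves (13).

For $1<p<2$, it follows that (4), computed with $d^\circ$, is at most $C_p\sqrt{T\log(2T)}$. This is smaller than $A_p$ by a power of $T$. By (11), no deterministic method satisfies (10) with the ordinary dimension.

The same polytope separates the two notions for Lipschitz losses. For large $T$, (9) gives $N(1/2)\ge cT/\log^2T$. In the loss $\max_tg_t^T\theta$ built from admissible responses, later pieces vanish at earlier queries, where the maximum is already nonnegative. Error below $1/2$ therefore requires $N(1/2)$ calls, although $d^\circ$ is $O(\sqrt{T\log T})$ at every fixed scale. For deterministic methods, this gives a negative answer to Sridharan's question, as recorded in [11], of whether the ordinary dimension determines the oracle complexity up to constants.

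## V. Conclusion and Future Work

The convergence statement of [1] for boxes has been strengthened to a characterization of polynomial rates on all compact convex sets. One feasible tuner attains every exponent at least two, other than three, with the best constant up to a factor depending only on that exponent.

Several questions remain open here. At the exponent three, the bounds differ by logarithms. When $d(\sigma)$ does not follow a power law, we determine the weighted supremum of the errors but not each $\mathcal E_k$. The lower bound covers only deterministic methods, and we do not provide an efficient localization strategy for general sets.
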